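# Sharp error constants for group sparse recovery with $l_p$ fidelity and Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Zhang, Wang and Wang recover block $k_0$-sparse signals in impulsive noise by minimizing $\|x\|_{2,1}+\nu^{-1}\|\Phi x-b\|_p^p$. They bound the error by a multiple of $\eta$ when the noise and the residual both have $l_p$-norm at most $\eta$. We determine the best multiple, up to a factor $1+o(1)$, for a Gaussian matrix with $n$ rows and $k$ groups of $d$ columns. Here $0<p<2$, and $\nu$ is arbitrary if $p\ne1$ and small if $p=1$. We assume that $L=\log(k\sqrt d/n)\to\infty$, that $k_0(d+L)=o(n)$, and that $d$ and $\log k$ are bounded by a suitable power of $n$. For long groups, $d\gg L$, the best constant for the $l_2$ error is asymptotic to $((dL)^{-1/2}+4k_0d/n)^{1/2}$. For the $l_{2,p}$ error we prove a lower bound and match it under a stronger sparsity assumption. In that case an interpolating solution spreads one impulse over about $2n\sqrt{L/d}$ long groups. The lower bound shows that the $l_{2,p}$ estimates stated for the penalized model need an additional hypothesis.

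**Keywords.** Compressed sensing; group sparse; impulsive noise; lower bounds; minimum norm interpolation.

**AMS Classification (2020):** 94A12, 62J07, 60G15

## 1 Introduction

Let $x\in\mathbb R^N$, $N=kd$, consist of blocks $x[1],\dots,x[k]\in\mathbb R^d$, of which at most $k_0$ are nonzero. We observe
$$b=\Phi x+z,\qquad \Phi\in\mathbb R^{n\times N}.$$
Write $\|x\|_{2,q}=(\sum_j\|x[j]\|_2^q)^{1/q}$. For impulsive noise $z$, Wen et al. [2] measured the residual in the $l_p$-norm with $p<2$. Huang, Zhang, Wang and Wang [1] combined this fidelity with a group penalty:
$$\min_{\hat x\in\mathbb R^N}\ \|\hat x\|_{2,1}+\frac1\nu\|\Phi\hat x-b\|_p^p. \tag{1.1}$$
Their recovery theorem [1, Theorem 3.1] concerns solutions $\tilde x$ of (1.1) such that
$$\|z\|_p\le\eta,\qquad \|\Phi\tilde x-b\|_p\le\eta. \tag{1.2}$$
Under the block restricted isometry property (block-RIP) of [3], it states that $\|\tilde x-x\|_2\le C\eta$ and
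$$\|\tilde x-x\|_{2,p}\le C\,k^{(1/p-1)_+}k_0^{1/p-1/2}\,\eta. \tag{1.3}$$
The proof uses (1.2) only through $\|\cdot\|_2\le\|\cdot\|_p$, and the group length $d$ does not appear in the bounds. We ask what the best constants are for Gaussian matrices, the ensemble used in the synthetic experiments of [1].

The question is tied to minimum norm interpolation, because every solution of (1.1) has the least $l_{2,1}$-norm among vectors with the same image. For Gaussian matrices, error bounds of order $\|z\|_2$ for such interpolators are due to Wojtaszczyk [4] when $d=1$, and to Chinot, Löffler and van de Geer [5] for groups. Exact asymptotics in proportional dimensions are developed in [7, 8].

The closest result is that of Wang, Donhauser and Yang [6]. For $d=1$, a fixed sufficiently sparse signal and independent Gaussian noise, they show that the squared error is asymptotic to $\|z\|_2^2/\log(N/n)$. We know of no corresponding result for growing groups, or one that is uniform over signals and over an $l_p$-ball of noise vectors.

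Our contributions are the following, under the growth conditions stated in Theorems 3.1 and 4.1.

Firstly, we find the best $l_2$ constant under (1.2). With $L=\log(k\sqrt d/n)$, its square is asymptotic to
$$\frac1L+\frac{8k_0L}{n}\quad(d\ll L),\qquad\qquad \frac1{\sqrt{dL}}+\frac{4k_0d}{n}\quad(d\gg L).$$
It tends to zero for each $0<p<2$. For $p\neq1$, no choice of $\nu$ improves it.

Secondly, we bound the best $l_{2,p}$ constant from below, and determine it for sparser signals. It can exceed the constant in (1.3) by a power of $n$.

Thirdly, for these sparser signals we count the nonzero groups of a minimum norm solution. Although $\lceil n/d\rceil$ groups suffice to fit the data, the solution uses about $2n\sqrt{L/d}$ of them when $d\gg L$.

The main tool is Gordon's comparison inequality [9]. Its application to interpolators follows [6, 10], and reading the sparsity from the subgradient follows [11]. Lemma 4.1(i) is a localized block form of the Wasserstein bound for projections in [12].

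Section 2 collects preliminaries. Section 3 treats the model (1.1), using a theorem on minimum norm solutions that is proved in Section 4. Section 5 concludes, and the Appendix contains a tail computation.

## 2 Some preliminaries

Unless stated otherwise, $\Phi=G/\sqrt n$, where $G$ has independent $N(0,1)$ entries. The parameters $k,d,k_0,\nu$ may depend on $n$, and limits are taken as $n\to\infty$. We always assume $L\to\infty$. Then $N\ge n$ eventually, and $\Phi$ is almost surely onto. For a set $S$ of blocks, $v[S]$ agrees with $v$ on $S$ and vanishes elsewhere.

Define $\Delta>0$ and $m$ by
$$\Delta-d\log(1+\Delta/d)=2L,\qquad m=\frac{n\Delta}{d+\Delta}. \tag{2.1}$$
Thus $\Delta\asymp L+\sqrt{dL}$. More precisely, $\Delta\sim2L$ if $d=o(L)$, and $\Delta\sim2\sqrt{dL}$ if $L=o(d)$. Put
$$\theta=\sqrt{2/\Delta},\qquad \kappa=2\sqrt{k_0(d+\Delta)/n},\qquad \beta=\sqrt{\theta^2+\kappa^2}.$$

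For $v\in\mathbb R^N$ and $0<\tau<k$, let $v^*(\tau)$ be the $\lceil\tau\rceil$-th largest block norm of $v$. Write $L^2=L^2(0,k)$. The rearrangement inequality gives
$$\|v^*\|_{L^2}=\|v\|_2,\qquad \|v^*-v'^*\|_{L^2}\le\|v-v'\|_2 .$$
Let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^d$. Define the decreasing function $Q$ by $k\,\mathbb P(\chi>Q(\tau))=\tau$.

We use two published results.

**Lemma 2.1** (Gordon [9]; see also [8]). *Let $H\in\mathbb R^{n_2\times n_1}$, $\gamma_1\in\mathbb R^{n_1}$ and $\gamma_2\in\mathbb R^{n_2}$ have independent $N(0,1)$ entries. If $\mathcal C\subset\mathbb R^{n_1}\times\mathbb R^{n_2}$ is a countable union of compact sets, then*
$$\mathbb P\big(\exists (x,y)\in\mathcal C: Hx=y\big)\le2\,\mathbb P\big(\exists (x,y)\in\mathcal C:\ \big\|\|x\|_2\gamma_2-y\big\|_2\le\langle\gamma_1,x\rangle\big).$$

Indeed, let $\mathcal C$ be compact and let $\gamma_0\sim N(0,1)$ be independent of $H$. Gordon's min–max inequality says that $\min_{\mathcal C}(\|Hx-y\|_2+\gamma_0\|x\|_2)$ stochastically dominates $\min_{\mathcal C}(\|\|x\|_2\gamma_2-y\|_2-\langle\gamma_1,x\rangle)$. Restricting to $\gamma_0\le0$ gives the claim, and increasing unions give the general case.

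**Lemma 2.2** (Bobkov and Ledoux [13, Section 6]). *The expected squared $W_2$-distance between a log-concave law on $\mathbb R$ with variance at most $1$ and its empirical measure on $k\ge2$ samples is at most $C(\log k)/k$. In particular, for a standard Gaussian $g\in\mathbb R^N$,*
$$\mathbb E\|g^*-Q\|_{L^2}^2\le C\log k .$$

Let $r>\sqrt d$ be the unique solution of $k\,\mathbb P(\chi>r)=n(1-d/r^2)$. Denote the common value by $m_r$, and put $\lambda=r-d/r$. The next lemma is proved in the Appendix.

**Lemma 2.3.**

*(i) $\lambda\to\infty$, $k/m_r\to\infty$ and $r^2-d\sim\Delta$.*

*(ii) The hazard rate of $\chi$ is at most $(1+o(1))\lambda$ on $(0,r]$.*

*(iii) $\lambda(Q(m_r\tau)-r)\to\log(1/\tau)$ locally uniformly in $\tau>0$. For $\tau\le1$, the left side lies in $[0,\log(1/\tau)]$.*

Multiplying $\Delta$ by $1+o(1)$ does not affect our conclusions. In the proofs of Sections 3 and 4 we therefore take $\Delta=r^2-d$. Then
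$$m=m_r,\qquad \Delta=r\lambda,\qquad n\lambda^2=m\Delta,\qquad \kappa=2r\sqrt{k_0/n}. \tag{2.2}$$

## 3 Analysis on the $l_p$-fidelity formulation

Given $\Phi,p,\nu,k_0$, define
$$A_q=\sup\frac{\|\tilde x-x\|_{2,q}}{\eta}.$$
The supremum runs over all $\eta>0$, block $k_0$-sparse $x$, noise vectors $z$, and global minimizers $\tilde x$ of (1.1) that satisfy (1.2).

**Theorem 3.1.** *Fix $0<p\le q<2$. Assume that*
$$L\to\infty,\qquad k_0(d+\Delta)=o(n),\qquad \Delta^{4/(2-p)}\log N=o(n). \tag{3.1}$$
*Let $\nu>0$ be arbitrary if $p\ne1$, and let $0<\nu\le\frac12\sqrt{(d+\Delta)/n}$ if $p=1$. With probability tending to one, the following hold.*

*(a) The best $l_2$ constant is*
$$A_2=(1+o(1))\left(\frac2\Delta+\frac{4k_0(d+\Delta)}n\right)^{1/2}. \tag{3.2}$$

*(b) The best $l_{2,q}$ constant satisfies*
$$A_q\ge(1-o(1))\,\Gamma(1+q)^{1/q}\,\frac{m^{1/q-1/2}}{\sqrt\Delta}, \tag{3.3}$$
*with asymptotic equality if $k_0(d+\Delta)\Delta=O(n)$.*

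*The upper bounds also hold for local minimizers, and for every $\nu$ when $p=1$.*

**Remark 3.1.** The last condition in (3.1) holds if $k$ is polynomial in $n$ and $d\le n^{1-p/2-c}$ for some $c>0$. The restriction $p<2$ is essential. For $p=2$ and $k_0\ge1$, take a coordinate vector $x$ and $z=-\Phi x$. Then $\tilde x=0$, so $A_2\ge1-o(1)$.

**Remark 3.2.** Fix $d$ and $k_0\geq1$, and take $k=\lceil n\log n\rceil$. The block-RIP constants of each fixed order tend to zero in probability. Nevertheless (3.3) gives
$$A_p\ge c\,n^{1/p-1/2}/\sqrt{\log\log n}.$$
So (1.3), read as a statement about (1.1) under (1.2), fails for every $0<p<2$. The cone inequality (3.15) in [1] relies on $\|\tilde x\|_{2,1}\le\|x\|_{2,1}$, which (1.2) does not imply. That inequality does hold for the constrained program, which we treat in Proposition 3.2.

**Proof of Theorem 3.1.** We use Theorem 4.1 and its terminology.

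*Upper bounds.* Let $\tilde x=x+h$ be a local minimizer satisfying (1.2), and put $\rho=b-\Phi\tilde x$. On the convex set
$$\{x':\Phi x'=\Phi\tilde x+s\rho\text{ for some }s\in[0,1]\},$$
the fidelity is at most its value at $\tilde x$. Hence $\tilde x$ minimizes $\|\cdot\|_{2,1}$ on this set locally, and therefore globally. The set is invariant under translation by $\ker\Phi$, so the optimality condition gives $y$ with
$$\Phi^\top y\in\partial\|\tilde x\|_{2,1},\qquad\langle y,\rho\rangle\ge0. \tag{3.4}$$
We may take $y\ne0$. Indeed, $y=0$ forces $\tilde x=0$, and then any small $y$ with $\langle y,\rho\rangle\ge0$ works. From now on we use only (1.2) and (3.4), so we rescale to $\eta=1$. The vector $w=\Phi h=z-\rho$ satisfies $\|w\|_p\le2^{1+1/p}$.

Let $q'\in\{q,2\}$. If $\|w\|_2\le c\Delta^{-1/q'}$, then Theorem 4.1(a) and Hölder's inequality give
$$\|h\|_{2,q'}\le3(Cm\Delta)^{1/q'-1/2}\|w\|_2\le C'c\,m^{1/q'-1/2}\Delta^{-1/2}.$$
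For a small constant $c$, this is below the claimed bound.

Otherwise $w/\|w\|_2$ belongs to
$$K=\{v\in\mathbb R^n:\|v\|_2=1,\ \|v\|_p\le C''\Delta^{1/p}\}.$$
This set is thin. The best $\ell$-term approximation of $v$ has $l_2$ error at most $\ell^{1/2-1/p}\|v\|_p$. So accuracy equal to any fixed multiple of $\theta$ is reached with $\ell=O(\Delta^{(2+p)/(2-p)})$. The $\ell$-sparse unit vectors have a net of that accuracy whose cardinality has logarithm $O(\ell\log n)$. By (3.1), this is $o(n/\Delta)$.

Apply Theorem 4.1 after dividing $x,\tilde x,w$ by $\|w\|_2$. Part (b) and (3.4) give
$$(1-o(1))\|w\|_2\le\frac{\langle y,z-\rho\rangle}{\|y\|_2}\le\|z\|_2\le1.$$
Parts (b) and (c) now give the upper bounds.

*Lower bounds.* Take $z=e_1$ and $\eta=1$. For (3.2), take $x$ from Theorem 4.1(d). For (3.3), take $x=0$ and apply Theorem 4.1(c) with $k_0=0$. In each case, every minimum norm solution $x^\circ$ of $\Phi x^\circ=b$ has at least the claimed error.

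Let $p\ne1$. Scaling $(x,z,\tilde x,\eta)$ by $c>0$ replaces $\nu$ by $\nu c^{p-1}$, so $A_2$ and $A_q$ do not depend on $\nu$. Global minimizers satisfy
$$\|\tilde x_\nu\|_{2,1}+\nu^{-1}\|\Phi\tilde x_\nu-b\|_p^p\le\|x^\circ\|_{2,1}.$$
As $\nu\to0$, they stay bounded, eventually satisfy (1.2), and accumulate only at minimum norm solutions. This proves the lower bounds.

Let $p=1$. By Theorem 4.1(a), a certificate $y$ of $x^\circ$ has $\|y\|_\infty\le1/\nu$. The objective at any $x'$ is then at least
$$\langle y,\Phi x'\rangle+\langle y,b-\Phi x'\rangle=\|x^\circ\|_{2,1}.$$
So $x^\circ$ itself solves (1.1). □

For the constrained program and $p<1$, the power of $k$ in (1.3) cannot be improved under the block-RIP alone, but the power of $k_0$ can.

**Proposition 3.2.** *Let $0<p<1$, let $\Phi$ be any matrix, let $x$ be block $k_0$-sparse and let $\|z\|_p\le\eta$. Every minimizer $\tilde x$ of $\|\cdot\|_{2,1}$ subject to $\|\Phi\tilde x-b\|_p\le\eta$ satisfies*
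$$\|\tilde x-x\|_{2,p}\le2k^{1/p-1}\sqrt{k_0}\,\|\tilde x-x\|_2 .$$
*If $k\ge2k_0\ge4$, there is an example with a square orthogonal $\Phi$ and $z=0$ in which the minimizer is unique, $\|\tilde x-x\|_2=\eta$, and*
$$\|\tilde x-x\|_{2,p}\ge(k-k_0)^{1/p-1}\sqrt{k_0/17}\,\eta .$$

**Proof.** Since $x$ is feasible, $h=\tilde x-x$ satisfies $\|h\|_{2,1}\le2\sqrt{k_0}\|h\|_2$. Hölder's inequality gives the first claim.

For the example, let all blocks of $\sigma$ be unit vectors, and let $|S|=k_0$. Put
$$h_0=-\sigma[S]+\frac{k_0}{4(k-k_0)}\sigma[S^c],\qquad h=h_0/\|h_0\|_2 .$$
Then $\|h_0\|_2^2\le17k_0/16$, so $A:=-\langle\sigma,h\rangle\ge3\sqrt{k_0/17}>1$. Choose an orthogonal $\Phi$ with $\Phi h=e_1$ and $\Phi\sigma=(-A,B,\dots,B)^\top$, where $B^2=(k-A^2)/(N-1)<1$. This is possible because the two Gram matrices agree.

Let $x=\eta\sigma[S]$. Every feasible $x'$ has $\|\Phi(x'-x)\|_1\le\eta$, and hence
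$$\|x'\|_{2,1}\ge\langle\sigma,x'\rangle=\eta k_0+\langle\Phi\sigma,\Phi(x'-x)\rangle\ge\eta(k_0-A).$$
Equality holds throughout exactly for $x'=x+\eta h$. The blocks outside $S$ give the stated error. □

## 4 Analysis of minimum norm solutions

Call $\tilde x$ a *minimum norm solution* if it minimizes $\|\cdot\|_{2,1}$ among vectors with the same image under $\Phi$. Equivalently, it has a *certificate*, that is, a vector $y\ne0$ with $\Phi^\top y\in\partial\|\tilde x\|_{2,1}$.

A deterministic sequence of sets $K$ of unit vectors in $\mathbb R^n$ is *thin* if, for each fixed $c>0$, it has a $c\theta$-net of $\exp(o(n\theta^2))$ unit vectors.

**Theorem 4.1.** *Assume $L\to\infty$, $k_0(d+\Delta)=o(n)$ and $\Delta\log N=o(n)$, where $k_0=0$ is allowed. Let $K$ be thin. With probability tending to one, the following hold uniformly over all block $k_0$-sparse $x$, all minimum norm solutions $\tilde x=x+h$ and all their certificates $y$. Here $w=\Phi h$.*

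*(a) $\|h\|_2\le3\|w\|_2$, the vector $h$ has at most $Cm\Delta$ nonzero blocks, and $\|y\|_2\le(1+o(1))\sqrt{n/(d+\Delta)}$.*

*(b) If $w\in K$, then $\langle y,w\rangle\ge(1-o(1))\|y\|_2$ and*
$$\theta^2-o(\beta^2)\le\|h\|_2^2\le(1+o(1))\beta^2 .$$

*(c) If $w\in K$ and $\kappa=O(\theta)$, then $\tilde x$ has $(1+o(1))m$ nonzero blocks. Moreover, for each fixed $0<q<2$,*
$$\|h\|_{2,q}=(1+o(1))\,\Gamma(1+q)^{1/q}m^{1/q-1/2}\Delta^{-1/2}.$$

*(d) There is a block $k_0$-sparse $x$ for which every minimum norm solution with $w=e_1$ has $\|h\|_2\ge(1-o(1))\beta$.*

**Remark 4.1.** A single unit vector forms a thin set. The theorem therefore covers any nonzero noise independent of $\Phi$, including the stable, generalized Gaussian and mixture laws considered in [1]. If $\kappa=o(\theta)$, the interpolation error is $(1+o(1))\sqrt{2/\Delta}\,\|z\|_2$. For $d=1$, this is the leading term found in [6].

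The proof rests on one probabilistic lemma. For $g,\gamma\in\mathbb R^N$, write $g_\alpha=g\cos\alpha+\gamma\sin\alpha$. Given $\varepsilon>0$, define the compact set
$$\mathcal T(g)=\{\gamma:\ \|g_\alpha^*-Q\|_{L^2}\le\sqrt n\,\varepsilon\ \text{ for all }\alpha\}.$$

**Lemma 4.1.** *Fix a unit vector $\bar w\in\mathbb R^n$. Let $g=G^\top\bar w$, and let $P$ be the orthogonal projection onto $\bar w^\perp$. If $n\varepsilon^2\ge C\log N$, then with probability at least $1-C\exp(-cn\varepsilon^2)$ both statements below hold.*

*(i) For every unit vector $u$, at angle $\alpha\in[0,\pi]$ from $\bar w$, some $\gamma\in\mathcal T(g)$ satisfies*
$$\|G^\top u-g_\alpha\|_2\le\sqrt n(\sin\alpha+\varepsilon).$$

*(ii) For every $h\in\mathbb R^N$, some $\gamma\in\mathcal T(g)$ satisfies*
$$\langle\gamma,h\rangle\ge\sqrt n\big((1-\varepsilon)\|h\|_2-\|P\Phi h\|_2\big).$$

**Proof.** Let $\gamma\in\mathbb R^N$ and $\gamma'\in\mathbb R^{n-1}$ be standard Gaussian vectors, independent of each other and of $g$. The variable $Z=\sup_\alpha\|g_\alpha^*-Q\|_{L^2}$ is $1$-Lipschitz in $(g,\gamma)$. Restricting $\alpha$ to $N$ equally spaced angles changes it by at most $\pi(\|g\|_2+\|\gamma\|_2)/N$. Lemma 2.2 and Gaussian concentration therefore give $\mathbb EZ\le C\sqrt{\log N}$. By concentration again, the event
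$$\mathcal G=\big\{\gamma\in\mathcal T(g),\ \big|\|\gamma'\|_2-\sqrt n\big|\le\sqrt n\,\varepsilon\big\}$$
fails with probability at most $C\exp(-cn\varepsilon^2)$.

Condition on $g$. Then $H=PG$ is an $(n-1)\times N$ standard Gaussian matrix, once $\bar w^\perp$ is identified with $\mathbb R^{n-1}$.

For (i), call $(u,v)$ bad if no element of $\mathcal T(g)$ satisfies the inequality with $v$ in place of $G^\top u$. Bad pairs form a relatively open set. Apply Lemma 2.1 to $H^\top$ and the pairs $(Pu,\,v-g\cos\alpha)$ with $(u,v)$ bad. The comparison event provides a bad pair with
$$\|g_\alpha-v\|_2\le\langle\gamma',Pu\rangle\le\|\gamma'\|_2\sin\alpha.$$
This is impossible on $\mathcal G$.

For (ii), apply Lemma 2.1 to $H$ and the open set of pairs $(h,y)$ such that
$$\langle\gamma'',h\rangle<\sqrt n(1-\varepsilon)\|h\|_2-\|y\|_2\quad\text{for all }\gamma''\in\mathcal T(g).$$
The comparison event provides such a pair with $\langle\gamma,h\rangle\ge\|h\|_2\|\gamma'\|_2-\|y\|_2$. This too is impossible on $\mathcal G$. Integrating over $g$ proves the lemma. □

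**Proof of Theorem 4.1.** Add $e_1$ to $K$. By a diagonal argument, choose $\varepsilon=o(\theta)$ and an $\varepsilon$-net $\mathcal E$ of $K$, containing $e_1$, such that
$$\log N+\log|\mathcal E|=o(n\varepsilon^2).$$
With probability tending to one, Lemma 4.1 holds for all $\bar w\in\mathcal E$. The rest of the proof is deterministic. It applies along every sequence of choices of $G,x,\tilde x,y$ on this event, which gives the uniformity. Note that $\beta\to0$ and $k_0=o(m)$.

*Step 1: the quantile profile.* Put
$$a_0=\frac{(Q-r)_+}{\sqrt n},\qquad D(\mu)=\frac{\|(Q-\mu)_+\|_{L^2(k_0,k)}}{\sqrt n}.$$
We have $\int_0^\infty(\log(1/\tau)-s)_+^2\,d\tau=2e^{-s}$. Lemma 2.3(iii), (2.2) and dominated convergence thus give
$$\|a_0\|_{L^2}\sim\theta,\qquad D(r+s/\lambda)^2/\theta^2\to e^{-s}\quad\text{locally uniformly in }s. \tag{4.1}$$
The function $D$ is convex, and $e^{1/2}-1>1/2$. Extending its secant through $r$ and $r-1/\lambda$ gives, for large $n$,
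$$D(r+s/\lambda)\ge|s|\theta/2\qquad(s\le-1). \tag{4.2}$$

Let $S$ be a set of $k_0$ blocks containing the support of $x$. Fix $\bar w\in\mathcal E$ and put $g=G^\top\bar w$. If $w\in K$, choose $\bar w$ within distance $\varepsilon$ of $w$. Since $k_0=o(m)$, we have $\|a_0\|_{L^2(0,k_0)}=o(\theta)$. Hence every $\gamma\in\mathcal T(g)$ satisfies, for all $\alpha$ and large $n$,
$$\|g_\alpha[S]\|_2\le\sqrt n\big(\kappa/2+o(\theta)\big),\qquad \|(g_\alpha-g)[S]\|_2\le\sqrt n\,\beta|\alpha|. \tag{4.3}$$
The second bound follows from the first because $\partial_\alpha g_\alpha=g_{\alpha+\pi/2}$.

*Step 2: bounds valid for every $w$.* Put
$$u=\frac y{\|y\|_2},\qquad \mu=\frac{\sqrt n}{\|y\|_2},\qquad \sigma=\Phi^\top y,\qquad v=G^\top u=\mu\sigma .$$
Every block of $v$ has norm at most $\mu$, with equality where $\tilde x[j]\ne0$. Define $s$ by
$$\mu=r+s/\lambda=r(1+s\theta^2/2).$$
Lemma 4.1(i) gives $\|v^*-Q\|_{L^2}\le2\sqrt n$. Thus $D(\mu)\le2$, and (4.2) yields
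$$\mu\ge(1-2\theta)r. \tag{4.4}$$
This is the claimed bound on $\|y\|_2$.

Suppose $\tilde x$ has $M\ge4m$ nonzero blocks. Then $v^*=\mu$ on $(0,M)$. Lemma 2.3(ii) and $\log3>1$ give $Q(M/4)-Q(3M/4)\ge1/\lambda$. So $|Q-\mu|\ge1/(2\lambda)$ on $(0,M/4)$ or on $(3M/4,M)$. It follows that $M/(16\lambda^2)\le4n$, that is, $M\le64m\Delta$. Since $k_0=o(m)$, this bounds the support of $h$ as claimed.

Next define
$$t=\|h\|_2,\qquad a=(h[S^c])^*,\qquad \zeta=\frac{\|(g-r\sigma)[S]\|_2}{\sqrt n},\qquad J=\frac{r\langle\sigma,h\rangle}{\sqrt n}=\frac r\mu\langle u,w\rangle .$$
By (4.3), $\zeta\le\kappa+o(\theta)$. Outside $S$ we have $\langle\sigma[j],h[j]\rangle=\|h[j]\|_2$. Split $\langle g_\psi-r\sigma,h\rangle$ into its parts on $S$ and $S^c$, and use (4.3) and rearrangement. For $\gamma\in\mathcal T(g)$ and $0\le\psi\le\pi/2$, this gives
$$\frac{\langle g_\psi,h\rangle}{\sqrt n}\le J+(\zeta+\beta\psi)\|h[S]\|_2+\langle a,a_0\rangle_{L^2}+\varepsilon t\le J+3\beta t. \tag{4.5}$$
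Take $\gamma$ from Lemma 4.1(ii) and $\psi=\pi/2$. With (4.4), we get
$$(1-\varepsilon)t-\|w\|_2\le(1+o(1))\|w\|_2+3\beta t.$$
This completes (a).

*Step 3: a lower bound on $J$.* From now on let $w\in K$. Then $\langle w,\bar w\rangle\ge1-\varepsilon^2$ and $\|Pw\|_2\le\varepsilon$. Keep the same $\gamma$ and take $\psi=\arctan t$. Since $\langle g,h\rangle=\sqrt n\langle\bar w,w\rangle$,
$$\frac{\langle g_\psi,h\rangle}{\sqrt n}\ge\sqrt{1+t^2}-2\varepsilon t-\varepsilon^2. \tag{4.6}$$
By (4.4)–(4.6),
$$\sqrt{1+t^2}-4\beta t-\varepsilon^2\le J\le r/\mu\le1+o(1).$$
Consequently
$$t\to0,\qquad J\to1,\qquad \mu/r\to1,\qquad\langle u,w\rangle\to1. \tag{4.7}$$
The last limit is the first claim of (b). The first inequality of (4.5), together with (4.6), now gives
$$2(J-1)\ge(1-o(1))t^2-2\zeta\|h[S]\|_2-2\langle a,a_0\rangle_{L^2}-o(\beta^2). \tag{4.8}$$

*Step 4: an upper bound on $J$.* Let $\alpha$ be the angle between $u$ and $\bar w$. By (4.7), $\alpha\to0$. Hence
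$$J(1+s\theta^2/2)=\langle u,w\rangle\le\cos\alpha+\varepsilon\sin\alpha.$$
Using $\cos\alpha\le1-\frac12\sin^2\alpha$, we obtain
$$2(J-1)\le-(\sin\alpha-\varepsilon)^2-Js\theta^2+\varepsilon^2. \tag{4.9}$$

Now take $\gamma$ from Lemma 4.1(i). It need not be the vector used in Step 3. By (4.3) and (4.7),
$$\|(v-g_\alpha)[S]\|_2\ge\sqrt n\,\zeta-|\mu-r|\sqrt{k_0}-\sqrt n\,\beta\alpha=\sqrt n\,(\zeta-o(\beta)). \tag{4.10}$$
The blocks of $v$ have norm at most $\mu$, so
$$\|(v-g_\alpha)[S^c]\|_2\ge\Big(\sum_{j\notin S}(\|g_\alpha[j]\|_2-\mu)_+^2\Big)^{1/2}\ge\sqrt n\,(D(\mu)-\varepsilon). \tag{4.11}$$
Lemma 4.1(i) therefore gives $(\zeta^2+D(\mu)^2)^{1/2}\le\sin\alpha+o(\beta)$. Insert this into (4.9). For some $\varepsilon'\to0$,
$$2(J-1)\le-\zeta^2-\theta^2-\theta^2\Omega+o(\beta^2),\qquad \Omega=(1-\varepsilon')\frac{D(\mu)^2}{\theta^2}+Js-1. \tag{4.12}$$

Along a subsequence on which $s$ has a finite limit $s_0$, (4.1) gives $\Omega\to e^{-s_0}+s_0-1$. If $s\to+\infty$, then $\Omega\to\infty$. By (4.2), the same holds if $s\to-\infty$. Thus $\Omega\ge-o(1)$, and $\Omega\le o(1)$ forces $s\to0$.

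*Step 5: the $l_2$ error.* Comparing (4.8) with (4.12) first gives $t=O(\beta)$. Since $t^2=\|h[S]\|_2^2+\|a\|_{L^2}^2$, completing the squares then yields
$$(\|h[S]\|_2-\zeta)^2+\|a-a_0\|_{L^2}^2+\theta^2\Omega\le o(\beta^2). \tag{4.13}$$
In particular,
$$t^2=\zeta^2+\theta^2+o(\beta^2). \tag{4.14}$$
As $\zeta\le\kappa+o(\theta)$, this proves (b).

For (d), take $w=\bar w=e_1$. Let $S$ consist of the $k_0$ largest blocks of $g$, and set $x=-R\,g[S]$. By (a), $h$ stays bounded as $R\to\infty$. So $\sigma[j]\to-g[j]/\|g[j]\|_2$ for $j\in S$, and
$$\zeta\to\frac{\|g^*+r\|_{L^2(0,k_0)}}{\sqrt n}\ge\kappa-\varepsilon .$$
Here we used $Q\ge r$ on $(0,m)$. For large $R$, (4.14) gives (d).

*Step 6: the support and the $l_{2,q}$ error.* Suppose $\kappa=O(\theta)$. Then (4.13) gives $s\to0$ and $\|a-a_0\|_{L^2}=o(\theta)$. By (4.8), $2(J-1)\ge-\zeta^2-\theta^2-o(\theta^2)$. Hence (4.9) gives $\sin^2\alpha\le\zeta^2+\theta^2+o(\theta^2)$. With Lemma 4.1(i) and (4.10), we conclude that
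$$\|(v-g_\alpha)[S^c]\|_2^2\le(1+o(1))n\theta^2 .$$
The left side is at least
$$\sum_{j\notin S}(\|g_\alpha[j]\|_2-\mu)_+^2+\sum_{j\notin S,\ \tilde x[j]\ne0}(\mu-\|g_\alpha[j]\|_2)_+^2 .$$
By (4.1) and (4.11), the first sum is at least $(1-o(1))n\theta^2$. So the second is $o(n\theta^2)$.

Let $M'$ be the number of nonzero blocks of $\tilde x$ outside $S$. The second sum is at least $\int_0^{M'}(\mu-g_\alpha^*)_+^2$. Therefore
$$\int_0^{M'}(\mu-Q)_+^2=o(n\theta^2)=o(m/\lambda^2).$$
Suppose $M'\ge(1+c)m$ along a subsequence, for some fixed $c>0$. By Lemma 2.3(iii) and $s\to0$, the integral would be at least
$$(1-o(1))\frac m{\lambda^2}\int_1^{1+c}\log^2\tau\,d\tau,$$
a contradiction. Hence $M'\le(1+o(1))m$.

Consider $\tilde a(\tau)=\sqrt{m\Delta}\,a(m\tau)$, extended by zero. By (2.2), Lemma 2.3(iii) and $\|a-a_0\|_{L^2}=o(\theta)$, it converges to $(\log(1/\tau))_+$ in $L^2(0,\infty)$. This forces $M'\ge(1-o(1))m$, which proves the count.

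Since $\tilde a$ is eventually supported in $(0,2)$, we also have
$$\int\tilde a^q\to\int_0^1\log^q(1/\tau)\,d\tau=\Gamma(1+q).$$
Thus
$$\|h[S^c]\|_{2,q}^q\sim\Gamma(1+q)\,m^{1-q/2}\Delta^{-q/2}.$$
Finally, $\|h[S]\|_{2,q}^q\le k_0^{1-q/2}t^q$ is negligible in comparison, because $q<2$, $k_0=o(m)$ and $t=O(\theta)$. This proves (c). □

## 5 Conclusions

For Gaussian matrices in the range (3.1), the $l_2$ estimate of [1] improves to (3.2). It improves no further for any $\nu$ when $p\ne1$, or for small $\nu$ when $p=1$. For the same parameters, the $l_{2,p}$ constant is at least (3.3) with $q=p$. Both limits arise because the model can fit an impulse by activating many groups.

We have not determined the best $l_{2,p}$ constant when $k_0(d+\Delta)\Delta\gg n$. The smoothed model that [1] uses in its nonconvex algorithm is also not covered.

## Appendix

**Proof of Lemma 2.3.** The density of $\chi$ is $f(x)\propto x^{d-1}e^{-x^2/2}$. It is log-concave, and Stirling's formula gives $f(\sqrt d)\asymp1$ uniformly in $d$. For $x\ge\sqrt d$,
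$$-(\log f)'(x)=x-\frac{d-1}x,\qquad 1\le-(\log f)''(x)\le2. \tag{A.1}$$
Also $\lambda/2\le r-\sqrt d\le\lambda$.

If $\lambda$ were bounded along a subsequence, (A.1) would give $\mathbb P(\chi>r)\ge c$. Then $ck\le n\lambda/r\le Cn/\sqrt d$, contrary to $L\to\infty$. So $\lambda\to\infty$, and $m_r/k=\mathbb P(\chi>r)\to0$.

By (A.1), $f(r+s/\lambda)/f(r)\to e^{-s}$ locally uniformly in $s$. Moreover, $f(x+s/\lambda)\le e^{-s}f(x)$ for $x\ge r$ and $s\ge0$. Dominated convergence yields
$$\mathbb P(\chi>r)\sim\frac{f(r)}\lambda,\qquad \frac{\mathbb P(\chi>r+s/\lambda)}{\mathbb P(\chi>r)}\to e^{-s}. \tag{A.2}$$
The last ratio is at most $e^{-s}$ for $s\ge0$. Inverting these monotone functions gives (iii). A log-concave density has a nondecreasing hazard rate, so (A.2) also gives (ii).

It remains to compare $r^2-d$ with $\Delta$. Put $I(u)=\frac12(u-d\log(1+u/d))$. Then
$$I(r^2-d)=\int_{\sqrt d}^r\Big(x-\frac dx\Big)dx\in\Big[\frac{\lambda^2}4,\frac{\lambda^2}2\Big],\qquad f(r)=f(\sqrt d)\frac{\sqrt d}{r}\,e^{-I(r^2-d)} .$$
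The definition of $r$ and (A.2) give $n\lambda/r\sim kf(r)/\lambda$. Taking logarithms,
$$L=I(r^2-d)+2\log\lambda+O(1).$$
Hence $I(r^2-d)\sim L=I(\Delta)$. The function $I$ is convex and increasing with $I(0)=0$, so $r^2-d\sim\Delta$. □

## References

[1] J. Huang, F. Zhang, J. Wang, W. Wang, *Group sparse recovery in impulsive noise via alternating direction method of multipliers*, Appl. Comput. Harmon. Anal., **49** (2020).

[2] F. Wen, P. Liu, Y. Liu, et al., *Robust sparse recovery in impulsive noise via $l_p$-$l_1$ optimization*, IEEE Trans. Signal Process., **65** (2017), 105–118.

[3] Y. Eldar, M. Mishali, *Robust recovery of signals from a structured union of subspaces*, IEEE Trans. Inf. Theory, **55** (2009), 5302–5316.

[4] P. Wojtaszczyk, *Stability and instance optimality for Gaussian measurements in compressed sensing*, Found. Comput. Math., **10** (2010), 1–13.

[5] G. Chinot, M. Löffler, S. van de Geer, *On the robustness of minimum norm interpolators and regularized empirical risk minimizers*, Ann. Statist., **50** (2022), 2306–2333.

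[6] G. Wang, K. Donhauser, F. Yang, *Tight bounds for minimum $\ell_1$-norm interpolation of noisy data*, in: AISTATS, 2022.

[7] Y. Li, Y. Wei, *Minimum $\ell_1$-norm interpolators: precise asymptotics and multiple descent*, arXiv:2110.09502, 2021.

[8] C. Thrampoulidis, E. Abbasi, B. Hassibi, *Precise error analysis of regularized M-estimators in high dimensions*, IEEE Trans. Inf. Theory, **64** (2018), 5592–5628.

[9] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel J. Math., **50** (1985), 265–289.

[10] F. Koehler, L. Zhou, D. J. Sutherland, N. Srebro, *Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting*, in: NeurIPS, 2021.

[11] L. Miolane, A. Montanari, *The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning*, Ann. Statist., **49** (2021), 2313–2335.

[12] A. Montanari, K. Zhou, *Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks*, arXiv:2206.06526, 2022.

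[13] S. Bobkov, M. Ledoux, *One-dimensional empirical measures, order statistics, and Kantorovich transport distances*, Mem. Amer. Math. Soc., **261** (2019), no. 1259.
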